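# Estimating the local clustering coefficient by counting heavy vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lima, da Silva, and Vignatti showed that, for fixed $0<\varepsilon,\delta,p<1$, a sample of $\mathcal O(\lg\Delta)$ edges from a graph with $m$ edges and maximum degree $\Delta$ suffices to estimate the local clustering coefficients of all vertices lying in at least $pm$ triangles. With probability at least $1-\delta$, all these estimates have relative error at most $\varepsilon$. Their proof rests on the relative approximation theorem for range spaces of bounded VC-dimension. We give a self-contained proof of a few lines: by the handshake lemma there are at most $\Delta/p$ such vertices, so Chernoff's inequality and a union bound suffice. The same argument gives their results for planar graphs and bounded degree graphs. Our sample size has explicit constants, and replaces the product $\log\Delta\cdot\log(1/p)$ by a sum.

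**Keywords:** clustering coefficient · approximation algorithm · sampling · union bound.

## 1 Introduction

The *local clustering coefficient* of a vertex is the fraction of pairs of its neighbors that are adjacent. It is a standard measure of cohesion in networks. Computing it for all vertices amounts to counting the triangles at each of them, which is expensive in large graphs.

A natural alternative is to draw random edges and let each vertex count how many of them fall inside its neighborhood. The question is then how many edges make the estimates accurate simultaneously. A union bound over all $n$ vertices gives a sample size that grows with $\log n$. De Lima, da Silva, and Vignatti (2022) [3] used VC-dimension theory to replace $n$ by the maximum degree $\Delta$. Their guarantee concerns the vertices whose neighborhoods contain at least a fraction $p$ of the edges, which we call *heavy*. We observe that there are few heavy vertices, and that the union bound need only run over these.

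### 1.1 Related Works

The coefficient goes back to Watts and Strogatz (1998) [10]. Kutzkov and Pagh (2013) [5] studied its estimation in graph streams.

The proof in [3] has two steps. The first bounds the VC-dimension of the family of edge sets induced by neighborhoods: it is at most $\lfloor\lg(\Delta-1)\rfloor+1$ in general, and at most 2 for planar graphs, by a case analysis and Kuratowski's theorem. The second applies the theorem of Li, Long, and Srinivasan (2001) [6], in the form given by Har-Peled and Sharir (2011) [4]. Most of the difficulty lies in that theorem, originally proved by symmetrization and chaining. The simplest proof of it that we know, due to Csikós and Mustafa (2022) [2], starts from Chernoff's inequality and adds the Sauer–Shelah lemma, iterated sampling, a packing lemma, and chaining. Sarpe and Gionis (2025) [8] refined the dimension bound of [3] and extended it to averages over sets of vertices, with additive error. Their sample size bound again invokes a general theorem, this time for pseudo-dimension.

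The closest precedent for our argument is the work of Pellegrina and Vandin [7, Section 4.3] on betweenness centrality. They observe that a bound on the sum of all centralities limits the number of vertices of high centrality. Using concentration inequalities and tools from combinatorial optimization, they derive sample bounds that improve on those given by VC-dimension. Earlier, Borassi and Natale (2016) [1] used a weighted union bound for the same problem. It is also routine in triangle counting that few vertices can lie in many triangles; see, for instance, Tětek and Thorup (2022) [9]. We claim no novelty for this counting principle. Our contribution is to show that it replaces all of the VC theory behind the main theorem of [3], which to our knowledge has not been noted.

### 1.2 Our Results

The main result of [3] (Theorems 5 and 6 and Corollaries 3 and 4 there) is the following. From a sample of

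$$r^*=\left\lceil\frac{c'}{\varepsilon^2p}\left(d\ln\frac1p+\ln\frac1\delta\right)\right\rceil \tag{1}$$

edges, the coefficients of all heavy vertices are estimated within relative error $\varepsilon$ with probability at least $1-\delta$. Here $c'$ is an unspecified constant and $d=\lfloor\lg(\Delta-1)\rfloor+1$, or $d=2$ for planar graphs. For fixed $\varepsilon,\delta,p$, the running time is $\mathcal O(\Delta\lg\Delta+m)$ in general and $\mathcal O(\Delta)$ for planar graphs. For bounded degree graphs it is $\mathcal O(1)$ when the degree bound is supplied, and $\mathcal O(n)$ when it is not.

In Section 3.1 we show that at most $\kappa/p$ vertices are heavy, where $\kappa=\Delta$ in general and $\kappa=6$ for planar graphs. In Section 3.2 we deduce that, for all $0<\varepsilon,\delta,p<1$, the same algorithm achieves the same guarantee with

$$r_0=\left\lceil\frac{4}{\varepsilon^2p}\ln\frac{2\kappa}{p\delta}\right\rceil \tag{2}$$

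edges (Theorem 3). All the running times follow. So does the sample size (1), with $c'=16$ for $p\le1/2$ and with $c'=4+12/\lg(1/p)$ for any $p<1$ (Corollary 1).

Section 3.3 is not needed for the proof. It shows that the algorithm cannot avoid the $\log\Delta$ term. It also shows that the growth of $c'$ as $p\to1$ is not a loss in our analysis: with a single absolute constant $c'$, the statement based on (1) is false for $p$ close enough to 1. This is consistent with [2], where the relative approximation theorem is stated for parameters below $1/2$.

## 2 Preliminaries

This section fixes the notation and proves the one tail bound that we need. As in [3], graphs are simple and connected. We assume that they have at least three vertices, so that $\Delta\ge2$. We write $\lg$ for the logarithm in base 2.

### 2.1 Graphs and Local Clustering Coefficient

For a graph $G=(V,E)$, put $n=|V|$ and $m=|E|$. A vertex $v$ has neighborhood $N_v$ and degree $\deg(v)=|N_v|\le\Delta$. Let $\tau_v$ be the set of edges with both endpoints in $N_v$. Then $T_v=|\tau_v|$ is the number of triangles containing $v$.

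**Definition 1.** The *local clustering coefficient* of a vertex $v$ of degree at least 2 is $l(v)=T_v/\binom{\deg(v)}2$.

**Definition 2.** Given $0<p<1$, a vertex $v$ is *heavy* if $T_v\ge pm$. The set of heavy vertices is denoted by $H$.

Thus $v$ is heavy exactly when $l(v)\ge pm/\binom{\deg(v)}2$, which is the condition used in [3].

### 2.2 Sample Complexity of a Single Estimate

The following form of Chernoff's inequality and its proof are standard.

**Theorem 1.** *If $X$ is a binomial random variable with mean $\mu$, and $0<\varepsilon<1$, then*
$$\Pr(|X-\mu|>\varepsilon\mu)\le2e^{-\varepsilon^2\mu/4}.$$

*Proof.* Let $r$ be the number of trials. For $|t|\le1$ we have $e^t-1\le t+t^2$, so
$$\mathbb E\big[e^{t(X-\mu)}\big]=e^{-t\mu}\Big(1+\frac\mu r(e^t-1)\Big)^r\le e^{\mu(e^t-1-t)}\le e^{\mu t^2}.$$
By Markov's inequality with $t=\pm\varepsilon/2$, each tail has probability at most $e^{\mu\varepsilon^2/4-\mu\varepsilon^2/2}$. □

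## 3 Estimation for the Local Clustering Coefficient

We count the heavy vertices, analyze the algorithm, and then examine the limits of the sample size.

### 3.1 The Number of Heavy Vertices

Call a number $\kappa\ge1$ *admissible* for $G$ if $2T_v\le\kappa\deg(v)$ for every $v\in V$. This says that every neighborhood induces a subgraph of average degree at most $\kappa$. Hence any $\kappa\ge\Delta$ is admissible. If $G$ is planar, then $\kappa=6$ is admissible, because by Euler's formula a planar graph on $k$ vertices has at most $3k$ edges.

**Theorem 2.** *If $\kappa$ is admissible, then $|H|\le\kappa/p$.*

*Proof.* The degrees sum to $2m$, so
$$pm\,|H|\le\sum_{v\in V}T_v\le\frac\kappa2\sum_{v\in V}\deg(v)=\kappa m.\qquad\square$$

### 3.2 Algorithm

Algorithm 1 is the algorithm of [3], with the sample size treated as an input.

> **Algorithm 1** (de Lima, da Silva, and Vignatti)
>
> **input:** A graph $G=(V,E)$ and a sample size $r$. All counters $X_v$ start at zero.
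>
> **output:** The nonzero estimates $\tilde l(v)$. All other estimates are zero.
>
> 1. Repeat $r$ times, independently: draw a uniformly random edge $\{a,b\}\in E$, and add 1 to $X_v$ for each $v\in N_a\cap N_b$.
> 2. For each $v$ with $X_v>0$, return $\tilde l(v)=\dfrac{mX_v}{r\binom{\deg(v)}2}$.

**Theorem 3.** *Let $0<\varepsilon,\delta,p<1$, let $\kappa$ be admissible for $G$, and let*
$$r\ge\frac4{\varepsilon^2p}\ln\frac{2\kappa}{p\delta}.$$
*With probability at least $1-\delta$, the output of Algorithm 1 satisfies $|\tilde l(v)-l(v)|\le\varepsilon\,l(v)$ simultaneously for all heavy vertices $v$.*

*Proof.* Fix $v\in H$. The counter $X_v$ is the number of draws that fall in $\tau_v$, so it is binomial with mean $\mu_v=rT_v/m\ge rp$. Since $\tilde l(v)/l(v)=X_v/\mu_v$, Theorem 1 shows that the estimate for $v$ fails with probability at most $2e^{-\varepsilon^2pr/4}$. By Theorem 2 and the union bound, some heavy vertex fails with probability at most
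$$\frac\kappa p\cdot2e^{-\varepsilon^2pr/4}\le\delta.\qquad\square$$

This completes the proof of correctness. We next check that it covers the sample size of [3].

**Corollary 1.** *The conclusion of Theorem 3 holds for the sample size $r^*$ in (1) whenever $c'\ge4+12/\lg(1/p)$. In particular, $c'=16$ works for all $p\le1/2$.*

*Proof.* Take $\kappa=\Delta$, or $\kappa=6$ in the planar case. Either way $d\ge1$ and $\kappa\le2^{d+1}$, so $\ln(2\kappa)\le3d\ln2$. Therefore
$$4\ln\frac{2\kappa}{p\delta}\le12d\ln2+4d\ln\frac1p+4\ln\frac1\delta\le c'\left(d\ln\frac1p+\ln\frac1\delta\right),$$
and Theorem 3 applies. □

The pseudocode in [3] prints $d$ as $\lfloor\lg\Delta-1\rfloor+1$. This value also satisfies $d\ge1$ and $\Delta\le2^{d+1}$, so the corollary covers that reading too. Taking the logarithms in (1) in base 2 only enlarges the sample.

For the running times, $\varepsilon,\delta,p$ are constants and $G$ is stored as adjacency lists. Reading $m$ or a degree, and drawing a random edge, take constant time, and arrays indexed by $V$ start at zero. These conventions and the omission of zero estimates matter only for the sublinear bounds, which require them in [3] as well. In $\mathcal O(m)$ time one can set them up and write out all the estimates. Each statement below holds with either sample size, (1) or (2).

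**Theorem 4.** *The guarantee of Theorem 3 is achieved in time $\mathcal O(\Delta\lg\Delta+m)$.*

*Proof.* To process an edge $\{a,b\}$, mark the vertices of $N_b$, scan $N_a$ for marked vertices, and erase the marks. This takes $\mathcal O(\Delta)$ time. Append a vertex to a list when its counter first becomes positive, so that step 2 visits at most $r\Delta$ vertices. Algorithm 1 thus takes $\mathcal O(r\Delta)$ time. Computing $\kappa=\Delta$ takes $\mathcal O(m)$ time and gives $r=\mathcal O(\lg\Delta)$. □

**Corollary 2.** *For planar graphs, the guarantee is achieved in time $\mathcal O(\Delta)$.*

*Proof.* Use $\kappa=6$. Then $r$ is a constant, obtained without inspecting $G$, and the time is $\mathcal O(r\Delta)=\mathcal O(\Delta)$. □

**Corollary 3.** *For graphs with maximum degree at most a constant $D$, the guarantee is achieved in time $\mathcal O(1)$ if $D$ is supplied, and in time $\mathcal O(n)$ otherwise.*

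*Proof.* If $D$ is supplied, use it in place of $\Delta$ in the sample size. Otherwise compute $\Delta$ in time $\mathcal O(m)=\mathcal O(n)$. In both cases $r\Delta=\mathcal O(1)$. □

### 3.3 Limits on the Sample Size

The examples below are complements of the familiar orthogonality graphs over finite fields. For a prime $q\ge7$ and an integer $s\ge1$, the vertices of $G_{q,s}$ are the nonzero vectors of $\mathbb F_q^{s+1}$. Distinct vertices $x,y$ are adjacent when $\sum_i x_iy_i\ne0$. Note that $\Delta<q^{s+1}$.

**Claim.** *The graph $G_{q,s}$ is connected. If $p\le1-2/(q-2)$ and $r\le s$, then every run of Algorithm 1 on $G_{q,s}$ assigns the estimate zero to some heavy vertex.*

*Proof.* The set $V\setminus N_v$ consists of $v$ and the nonzero vectors orthogonal to $v$, so it has at most $q^s$ elements. Every degree is therefore at least $q^{s+1}-1-q^s\ge(q-2)q^s>n/2$. Hence the graph is connected and $2m\ge(q-2)q^sn$. An edge outside $\tau_v$ has an endpoint in $V\setminus N_v$, so
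$$m-T_v\le q^sn\le\frac{2m}{q-2}.$$
Thus every vertex is heavy.

Now choose one endpoint of each sampled edge. These are at most $s$ vectors in a space of dimension $s+1$, so some nonzero $v$ is orthogonal to all of them. No sampled edge lies in $\tau_v$, and so $\tilde l(v)=0$. □

**Theorem 5.** *Fix $0<\varepsilon,\delta<1$.*

*(i) For every $p\le3/5$ there are graphs with arbitrarily large $\Delta$ on which Algorithm 1 needs $r>\log_7\Delta$ to achieve the guarantee of Theorem 3.*

*(ii) For every $c'>0$ there are $p<1$ and infinitely many graphs on which Algorithm 1, with the sample size (1), fails with probability 1.*

*Proof.* A zero estimate at a heavy vertex has relative error $1>\varepsilon$. For (i), the Claim with $q=7$ therefore forces $r\ge s+1>\log_7\Delta$.

For (ii), take $G_{q,s}$ and $p=1-2/(q-2)$. Then $p>1/2$, $\ln(1/p)\le2/(q-4)$, and $d\le(s+1)\lg q+1\le3s\lg q$. Hence
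$$r^*\le\frac{12c'\lg q}{\varepsilon^2(q-4)}\,s+\frac{2c'}{\varepsilon^2}\ln\frac1\delta+1.$$
Fix $q$ so large that the coefficient of $s$ is at most $1/2$. Then $r^*\le s$ for all large $s$, and the Claim applies. □

## 4 Conclusion

The sampling theorem of [3] follows from the handshake lemma, Chernoff's inequality, and a union bound. The sample size is independent of $n$ because the guarantee concerns at most $\Delta/p$ vertices, or at most $6/p$ in a planar graph. The VC-dimension bounds of [3] remain of combinatorial interest, but we neither use nor reprove them.

The argument uses only the average degree inside neighborhoods. For example, $\kappa=2k$ is admissible for every $k$-degenerate graph. The constant sample size and the $\mathcal O(\Delta)$ running time therefore extend from planar graphs to every class with a known constant bound on the degeneracy.
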